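# Communication complexity of relatively strongly monotone variational inequalities on an arbitrary network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider relatively strongly monotone variational inequalities whose operator is an average of operators stored at the nodes of a network. The prox-function is an arbitrary convex function. For relatively smooth operators we find the optimal number of communication rounds on every connected graph, up to an absolute constant. For a large condition number $L/\mu$ it is $\Theta(\bar\rho\,(L/\mu)\ln(1/\varepsilon))$, where $\bar\rho$ is the mean distance between nodes. Neither the diameter nor the spectral gap can replace $\bar\rho$. For relatively bounded operators the answer for small $\varepsilon$ is $\rho_{1/2}M^2/(\mu\varepsilon)$ up to logarithmic factors, where $\rho_{1/2}$ is the power mean of order $1/2$ of the distances. The upper bounds use one operator value per node per round. The lower bounds hold already for convex minimization, and they allow randomization, messages of any length and many local oracle calls.

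## 1. Introduction and problem statement

Relative smoothness and relative strong convexity [2, 3] compare a function with a convex prox-function instead of a squared norm, and they lead to dimension-free estimates. Stonyakin, Titov, Makarenko and Alkousa [1] studied relatively $\mu$-strongly monotone variational inequalities in two classes. For relatively $M$-bounded operators, mirror descent needs $O(M^2/(\mu\varepsilon))$ steps [1]. For relatively $L$-smooth operators convergence is linear, and $O(\kappa\ln(1/\varepsilon))$ steps suffice, where $\kappa=L/\mu$ [4]. The motivating example in [1] is a distributed problem with a central server, whose real cost is communication. We ask how many rounds of communication the two classes require on a given network.

Much is known in the Euclidean case. Let $\chi$ be the condition number of a gossip matrix. Then $O(\sqrt{\kappa\chi}\ln(1/\varepsilon))$ rounds suffice for smooth minimization [5], and $O(\kappa\sqrt\chi\ln(1/\varepsilon))$ for variational inequalities [6]. The matching lower bounds are proved on specially chosen graphs. The diameter bound of [5] holds on every graph, but it restricts only the condition number of the sum. For nonsmooth strongly convex problems, local computation reduces the number of rounds to $O(\varepsilon^{-1/2})$ [7]. Nearly tight bounds on arbitrary graphs are known for stochastic nonconvex Euclidean problems [8].

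In Bregman geometry, distributed methods were proposed, for example, in [9, 10], and acceleration on one machine is in general impossible [11]. To our knowledge, the communication complexity of the two classes of [1] has not been determined.

Several ingredients below come from earlier work. Pipelining along a spanning tree appears in [12]. Attaching a proximal term to each outdated point is the idea of MISO-type methods [13, 14]. The extrapolation step is that of [15, 16]. The oracle model follows [17], and Lemma 5 is a variant of the standard two-party chain [18]. The main new construction is in Section 4. It is a convex form of pointer chasing [19] in which every pointer is split among the nodes, and remote nodes both look further ahead and carry more weight.

Sections 2 and 3 give methods for the two classes. Section 4 constructs the hard problems, and Section 5 derives the lower bounds.

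Let $Q\subset\mathbb R^n$ be closed and convex, let $d$ be convex and differentiable on $Q$, and put
$$V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .$$
We assume that the auxiliary minima in our methods are attained.

**Definition 1** (see [1]). An operator $g:Q\to\mathbb R^n$ is *relatively $\mu$-strongly monotone*, *relatively $M$-bounded* or *relatively $L$-smooth* if, respectively, for all $x,y,z\in Q$,
$$\langle g(y)-g(x),y-x\rangle\ge\mu V(y,x)+\mu V(x,y),\tag{1}$$
$$\langle g(x),x-y\rangle\le M\sqrt{2V(y,x)},\tag{2}$$
$$\langle g(y)-g(z),x-z\rangle\le LV(x,z)+LV(z,y).\tag{3}$$

If $f$ and $Ld-f$ are convex and differentiable, then $\nabla f$ satisfies (3). Indeed, the left side equals $V_f(x,z)+V_f(z,y)-V_f(x,y)$, where $V_f$ is the divergence of $f$.

Let $G$ be a connected graph with $m\ge2$ nodes, distance $\rho(i,j)$ and diameter $D$. We write $\operatorname{av}_i$ for the average over nodes. Node $i$ holds an operator $g_i$ satisfying (1). Either all $g_i$ satisfy (2), or all satisfy (3). For $g=\operatorname{av}_i g_i$ we seek a point $x_*\in Q$, assumed to exist, with
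$$\langle g(x_*),x-x_*\rangle\ge0\qquad\forall x\in Q .$$
We measure the error as in [1]. The goals in the bounded and the smooth class are, respectively,
$$\sup_{x\in Q}\langle g(x),\hat x-x\rangle\le\varepsilon,\tag{4}$$
$$V(x_*,\hat x)\le\varepsilon V(x_*,x_0).\tag{5}$$

**Definition 2.** An *$N$-round method with $q$ local calls* works in rounds $0,\dots,N$. In each round every node makes at most $q$ adaptive calls to its own operator and performs arbitrary computations. Between consecutive rounds it sends arbitrary messages to its neighbours. At the end, a node chosen in advance outputs $\hat x\in Q$. The nodes know $G,Q,d,x_0$ and the parameters of the class, and they may share randomness. The method *succeeds* if it reaches its goal with probability at least $2/3$ on every problem of the class.

**Definition 3.** Put
$$\bar\rho=\operatorname{av}_{i,j}\rho(i,j),\qquad \rho_{1/2}=\Big(\operatorname{av}_{i,j}\sqrt{\rho(i,j)}\Big)^2,$$
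and define $r=r(G,\kappa)>0$ by
$$\operatorname{av}_{i,j}e^{\rho(i,j)/r}=1+1/\kappa .\tag{6}$$

Since $e^t\ge1+t$ always and $e^t\le1+2t$ on $[0,1]$, we have $\kappa\bar\rho\le r\le\max\{D,2\kappa\bar\rho\}$. The letter $c$ denotes positive absolute constants. Theorems 1–4 give the following result.

**Main theorem.** *Fix any connected graph and any $q\ge1$. Consider the least number of rounds of a successful method, in the worst case over $Q$, $d$ and $x_0$.*

*(a) In the relatively smooth class with $\kappa\ge2^{10}$ and $\varepsilon\le e^{-16}$, this number is*
$$\Theta\big(D+r\ln(1/\varepsilon)\big),$$
*with absolute constants. In particular, it is $\Theta(\bar\rho\,\kappa\ln(1/\varepsilon))$ whenever $\kappa\ge D/\bar\rho$.*

*(b) In the relatively bounded class with $A=M^2/(\mu\varepsilon)\ge1$, it lies between*
$$\frac{c\,\rho_{1/2}A}{\ln^2(eD)\,\ln(mqA)}-D\qquad\text{and}\qquad 12\,\rho_{1/2}A .$$

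**Example 1.** On a bounded-degree expander, $\chi=O(1)$ and $\bar\rho\asymp D\asymp\ln m$. The smooth class needs $\Theta(\kappa\ln m\,\ln(1/\varepsilon))$ rounds. So the Euclidean estimate of [6] cannot be extended to general prox-functions by any method.

**Example 2.** Attach a path of about $m^{2/3}$ nodes to the centre of a star. Then
$$D\asymp m^{2/3},\qquad\bar\rho\asymp m^{1/3},\qquad\rho_{1/2}\asymp1 .$$
Testing the Rayleigh quotient on the distance to the centre gives $\sqrt\chi\ge cD$. For $\kappa\ge m^{1/3}$ our upper bound is smaller by a factor of order $m^{1/3}$ than both $\kappa D\ln(1/\varepsilon)$ and $\kappa\sqrt\chi\ln(1/\varepsilon)$. This improvement also applies to Euclidean variational inequalities.

## 2. Mirror descent with delays for relatively bounded operators

Both of our methods communicate in the same way. Fix a *leader* $o$ and a shortest-path tree rooted at it. Put $\tau_o=1$, and $\tau_i=2\rho(i,o)$ for $i\ne o$.

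In every round the leader computes a new point and sends it down the tree. A node that receives a point computes one vector from it, adds the vectors just received from its children, and sends the sum up. When the leader computes $x_k$, it therefore knows the sum over $i$ of the vectors computed from $x_{k-\tau_i}$. As a function of $x$, $V(x,y)$ equals $d(x)-\langle\nabla d(y),x\rangle$ plus a constant. Hence this sum is enough to perform steps (7) and (8) below. Each edge carries one vector per round in each direction.

**Lemma 1.** *Let $\lambda_j\ge0$, and let $z$ minimize $\langle p,x\rangle+\sum_j\lambda_jV(x,y_j)$ over $Q$. Then for all $u\in Q$,*
$$\langle p,z-u\rangle\le\sum_j\lambda_j\big[V(u,y_j)-V(u,z)-V(z,y_j)\big].$$

*Proof.* The bracket equals $\langle\nabla d(z)-\nabla d(y_j),u-z\rangle$, so this is the optimality condition. ∎

Choose the leader with $\operatorname{av}_i\sqrt{\rho(i,o)}\le\sqrt{\rho_{1/2}}$ and put $\sigma=\operatorname{av}_i\sqrt{\tau_i}$. Then $\sigma^2\le(1+\sqrt2)^2\rho_{1/2}\le6\rho_{1/2}$. Let
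$$\lambda_{i,k}=\frac{\mu k^2}{2\sigma\sqrt{\tau_i}}\quad(k\ge1),\qquad\lambda_{i,k}=0\quad(k\le0).$$
Take any $x_1\in Q$, and for $k=2,\dots,N$ set
$$x_k=\arg\min_{x\in Q}\sum_{i:\,\tau_i<k}\Big[(k-\tau_i)\langle g_i(x_{k-\tau_i}),x\rangle+\lambda_{i,k-\tau_i}V(x,x_{k-\tau_i})\Big].\tag{7}$$

Fix $u\in Q$. For the analysis only, put $x_k=u$ for $k>N$. Summing Lemma 1 over the steps gives
$$\operatorname{av}_i\sum_{k=1}^Nk\langle g_i(x_k),x_{k+\tau_i}-u\rangle\le\operatorname{av}_i\sum_{k=1}^N\lambda_{i,k}\big[V(u,x_k)-V(u,x_{k+\tau_i})-V(x_{k+\tau_i},x_k)\big].$$
Here the terms with $k+\tau_i>N$ vanish on both sides. By (2) and Young's inequality,
$$k\langle g_i(x_k),x_k-x_{k+\tau_i}\rangle\le\frac{M^2\sigma\sqrt{\tau_i}}\mu+\lambda_{i,k}V(x_{k+\tau_i},x_k).$$
Moreover $\lambda_{i,k}-\lambda_{i,k-\tau_i}\le\mu k\sqrt{\tau_i}/\sigma$. Adding these estimates, we obtain
$$\sum_{k=1}^Nk\langle g(x_k),x_k-u\rangle\le\frac{NM^2\sigma^2}\mu+\mu\sum_{k=1}^NkV(u,x_k).$$
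By (1), $\langle g(x_k),x_k-u\rangle\ge\langle g(u),x_k-u\rangle+\mu V(u,x_k)$. This proves the following.

**Theorem 1.** *Let every $g_i$ satisfy (2) and let $g$ satisfy (1). Method (7) uses at most $N$ rounds, and its output $\hat x=\sum_{k=1}^N\frac{2k}{N(N+1)}x_k$ satisfies*
$$\sup_{u\in Q}\langle g(u),\hat x-u\rangle\le\frac{12\,\rho_{1/2}M^2}{\mu(N+1)} .$$

The averaging weights are those of [1, Theorem 1].

## 3. A mirror method with delays and extrapolation for relatively smooth operators

By (6), we can choose the leader with $\operatorname{av}_ie^{\rho(i,o)/r}\le1+1/\kappa$.

**Algorithm 1.**

1. Put $\beta=e^{1/(16r)}$ and $x_k=x_0$ for $k\le0$. Write $\delta_{i,k}=g_i(x_k)-g_i(x_{k-\tau_i})$.
2. Send $x_0$ down the tree for $2D$ rounds, to fill the pipeline.
3. For $k=1,\dots,N$ set
$$x_k=\arg\min_{x\in Q}\operatorname{av}_i\Big[\big\langle g_i(x_{k-\tau_i})+\beta^{-\tau_i}\delta_{i,k-\tau_i},\,x\big\rangle+2LV(x,x_{k-\tau_i})\Big].\tag{8}$$
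4. Output $\hat x=\arg\min_{x\in Q}\sum_{k=1}^N\beta^kV(x,x_k)$.

Each node extrapolates with its own stride $\tau_i$. For this reason the proof needs no triangle inequality for $V$.

**Theorem 2.** *Let every $g_i$ satisfy (3) and let $g$ satisfy (1). Then*
$$V(x_*,\hat x)\le\frac{V(x_*,x_0)}{\beta^N-1}.$$
*Hence $2D+\lceil16r\ln(1+1/\varepsilon)\rceil$ rounds suffice for (5).*

*Proof.* For $i\ne o$, convexity gives $\beta^{\tau_i}-1\le\frac18(e^{\rho(i,o)/r}-1)$. The leader's term $\beta-1$ is no larger than that of any other node. Therefore
$$2L\operatorname{av}_i(\beta^{\tau_i}-1)\le\mu/2 .\tag{9}$$

Put $V_k=V(x_*,x_k)$, $W_{i,k}=V(x_k,x_{k-\tau_i})$ and $Z=\sum_{k=1}^N\beta^kV_k$. The linear term of node $i$ in (8) is $g_i(x_k)-\delta_{i,k}+\beta^{-\tau_i}\delta_{i,k-\tau_i}$. Also $\langle g(x_k),x_k-x_*\rangle\ge\mu V_k$. So Lemma 1 yields $\mu Z\le\operatorname{av}_i(X_i+Y_i)$, where
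$$X_i=\sum_{k=1}^N\beta^k\langle\delta_{i,k}-\beta^{-\tau_i}\delta_{i,k-\tau_i},x_k-x_*\rangle,\qquad Y_i=2L\sum_{k=1}^N\beta^k(V_{k-\tau_i}-V_k-W_{i,k}).$$

Let $y_{i,k}=x_{k+\tau_i}$ if $k+\tau_i\le N$, and $y_{i,k}=x_*$ otherwise. Since $\delta_{i,k}=0$ for $k\le0$, summation by parts and (3) give
$$X_i=\sum_{k=1}^N\beta^k\langle\delta_{i,k},x_k-y_{i,k}\rangle\le L\sum_{k=1}^N\beta^k\big(V(y_{i,k},x_k)+W_{i,k}\big).$$
Consequently
$$X_i\le2L\sum_{k=1}^N\beta^kW_{i,k}+L\sum_{\max\{0,N-\tau_i\}<k\le N}\beta^kV_k .$$
Next,
$$\sum_{k=1}^N\beta^kV_{k-\tau_i}\le\frac{\beta(\beta^{\tau_i}-1)}{\beta-1}V_0+\beta^{\tau_i}\sum_{k=1}^{N-\tau_i}\beta^kV_k .$$
It follows that
$$X_i+Y_i\le2L(\beta^{\tau_i}-1)\Big(\frac\beta{\beta-1}V_0+Z\Big).$$
By (9), $Z\le\beta V_0/(\beta-1)$. Finally, Lemma 1 with $p=0$ gives $V(x_*,\hat x)\le Z/\sum_{k=1}^N\beta^k$, which is at most $V_0/(\beta^N-1)$. ∎

**Remark 1.** The proof does not use monotonicity of the individual $g_i$. Suppose the differences $g_i-g_o$ satisfy (3). Use them in (8) in place of $g_i$, and let the leader solve the corresponding variational inequality with $g_o(x)$ added. The same proof applies, and $L$ is now a constant of similarity between the nodes, as in the distributed example of [1].

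**Remark 2.** Theorems 1 and 2 apply to saddle problems through the operators $g_i=(\nabla_uf_i,-\nabla_vf_i)$.

## 4. Hard minimization problems with an entropy prox-function

We hide a long word and arrange that each successive letter can be identified only with information from distant nodes.

Fix numbers $\ell,\gamma>0$ and positive integers $s_1,\dots,s_m$. For a node $v$ put
$$B_v=\{i:\rho(i,v)\ge\ell s_i\}.$$
Throughout this section we assume
$$\operatorname{av}_is_i\le2,\qquad\frac1m\sum_{i\in B_v}s_i\ge\gamma\quad\text{for every }v .\tag{10}$$
Fix also an integer $T\ge1$ and weights $1=w_1\ge\dots\ge w_T>w_{T+1}=0$. Let $S$ satisfy $\sum_{t\ge j}w_t\le Sw_j$ for all $j$. For an integer $K\ge\max\{m+1,e^4\}$ put
$$b=mK+1,\qquad n=b^T,\qquad\Lambda=\tfrac14\ln K .$$
Then $\Lambda\ge1$ and $\ln b\le8\Lambda$.

**The geometry.** Coordinates are indexed by the words of length $T$ over an alphabet of $b$ letters. Let
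$$Q=\Big\{x\in\mathbb R^n:\ \sum_\omega x_\omega=1,\ x_\omega\ge n^{-2}\Big\}.$$
For a word $a$ of length $|a|\le T$, let $x(a)$ be the sum of the coordinates whose index begins with $a$. For a set $E$ of words of equal length, let $x(E)=\sum_{a\in E}x(a)$. Put
$$H_t(x)=-\sum_{|a|=t}x(a)\ln x(a),\qquad d=-\sum_{t=1}^T(w_t-w_{t+1})H_t .$$
If $w_1=\dots=w_T$, this is the usual entropy prox-function.

**The local functions.** A word $a$ with $|a|<T$ has $b$ children, namely its one-letter extensions. Label them so that one child has label $0$ and, for each node $v\in\{1,\dots,m\}$, exactly $K$ children have label $v$. Choose these labellings uniformly and independently for all $a$. Following the labels $0$ from the empty word $a_0$ gives the *hidden words* $a_0,a_1,\dots,a_T$.

Node $i$ *rejects* a word with label $v\ne0$ if $i\in B_v$. Let $E_{i,a}$ be the set of children of $a$ that it rejects. Let $\mathcal A_i$ be the set of words of length less than $T$ with no prefix rejected by $i$, counting the word itself as a prefix. Define
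$$\theta_i=K^{-s_i/2},\qquad h_i(u)=\int_0^u\min\{\ln_+(z/\theta_i),\,s_i\Lambda\}\,dz,$$
$$f_i(x)=\sum_{a\in\mathcal A_i}w_{|a|+1}\,h_i\big(x(E_{i,a})\big),$$
where $\ln_+=\max\{\ln,0\}$. The function $h_i$ is convex and continuously differentiable, and it vanishes on $[0,\theta_i]$. Moreover
$$h_i''(u)\le1/u\ \text{ a.e.},\qquad s_i\Lambda(u-K^{-1/4})\le h_i(u)\le s_i\Lambda u .\tag{11}$$

Each coordinate $x_\omega$ enters at most one term of $f_i$: the term for the parent of the shortest prefix of $\omega$ that $i$ rejects.

**Lemma 2.** *For $\nu>0$, the operator $g_i=\nabla(f_i+\nu d)$ is relatively $\nu$-strongly monotone and relatively $(1+\nu)$-smooth.*

*Proof.* The function $f_i$ is convex, so it suffices to show that $d-f_i$ is convex. Omit the terms with empty $E_{i,a}$. By (11), the second derivative of $f_i$ in a direction $u$ is at most
$$\sum_{a\in\mathcal A_i}w_{|a|+1}\frac{u(E_{i,a})^2}{x(E_{i,a})}=\sum_{t=1}^T(w_t-w_{t+1})\sum_{a\in\mathcal A_i,\ |a|<t}\frac{u(E_{i,a})^2}{x(E_{i,a})}.$$
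The terms of the inner sum correspond to disjoint sets of words of length $t$. By the Cauchy–Schwarz inequality, that sum is at most $\sum_{|a|=t}u(a)^2/x(a)$, which is the second derivative of $-H_t$. ∎

Let $x^\circ\in Q$ be the point with $x^\circ_\omega=n^{-2}$ for all $\omega\ne a_T$. The next lemma shows that a good point must put most of its mass on $a_T$.

**Lemma 3.** *Let $\nu S\le\gamma/32$ and $F=\operatorname{av}_if_i+\nu d$. Then for all $x\in Q$,*
$$F(x)-F(x^\circ)\ge\Lambda\Big(\frac\gamma2\,w_T\big(1-x(a_T)\big)-6TK^{-1/4}\Big).$$

*Proof.* Let $e_t=x(a_{t-1})-x(a_t)$, so that $\sum_te_t=1-x(a_T)$. The words $a_0,\dots,a_{T-1}$ belong to every $\mathcal A_i$. By (10), $\operatorname{av}_is_ix(E_{i,a_{t-1}})\ge\gamma e_t$. Dropping all other terms and using (11), we get
$$\operatorname{av}_if_i(x)\ge\gamma\Lambda\sum_tw_te_t-2\Lambda TK^{-1/4}.$$

To bound $H_t$, give the word $a_t$ the weight $\pi=1$. Give a word of length $t$ that first differs from $a_t$ in position $j$ the weight $\pi=b^{-2(t-j+1)}$. The total weight is at most $1+2/b$. Gibbs' inequality gives
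$$H_t(x)\le\sum_{|a|=t}x(a)\ln\frac1{\pi(a)}+\ln\sum_{|a|=t}\pi(a)\le2\ln b\sum_{j\le t}(t-j+1)e_j+\frac2b .$$
Since $\sum_{t\ge j}(w_t-w_{t+1})(t-j+1)=\sum_{t\ge j}w_t\le Sw_j$, it follows that
$$-d(x)\le16\Lambda S\sum_jw_je_j+2/b .$$

Finally, $d(x^\circ)\le0$, and $\operatorname{av}_if_i(x^\circ)\le2\Lambda/n$ by (11). Combine these estimates, using $\nu\le1\le\Lambda$ and $1/n\le1/b\le K^{-1/4}$. ∎

The following lemma is the central step. The oracle may return the value of $f_i$ as well as its gradient.

**Lemma 4.** *Let $s$ be a positive integer and let $N<\ell(T-s)$. For every $N$-round method with $q$ local calls,*
$$\mathbb P\big(\hat x(a_T)>K^{-s/2}\big)\le\big(mq(N+1)+1\big)\,T\,K^{-1/2}.$$

*Proof.* Fix the randomness of the method. We may assume that every node makes exactly $q$ calls per round.

Say that a call of node $i$ at a point $x$ *sees* a word $a$, $|a|<T$, if $x(a)>\theta_i$. The terms of $f_i$ for unseen words vanish at $x$ together with their gradients. All prefixes of a seen word are seen. Hence the answer is determined by the sets $E_{i,a}$ for the seen words $a$.

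*Step 1: what one node knows.* Fix a call of node $v$ in round $k$, or the output of $v$ with $k=N$. Let $x$ be the corresponding point. Its *past* consists of the earlier calls of $v$ and all calls of nodes $i\ne v$ in rounds up to $k-\rho(i,v)$. By the triangle inequality, this set contains the past of each of its members.

Go through the past in chronological order, recording $E_{i,a}$ whenever node $i$ sees $a$. Every point queried in the past is determined by the record so far, and $x$ is determined by the full record $\mathcal F$. Thus a given value of $\mathcal F$ occurs exactly when the sets listed in it take the listed values. Conditionally on $\mathcal F$, the labellings of the children of different words are therefore independent, and each is uniform subject to the recorded sets.

Call a word $a$ *blind* if $\mathcal F$ contains no set $E_{i,a}$ with $i\in B_v$. Nodes outside $B_v$ reject neither label $0$ nor label $v$. So for a blind word, exchanging the label $0$ with one of the $K$ labels $v$ among its children preserves the record. Each child of a blind word thus has label $0$ with conditional probability at most $1/(K+1)$.

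Let $1\le p\le t$. By independence, a word of length $t$ whose last $p$ proper prefixes are blind equals $a_t$ with conditional probability at most $K^{-p}$. Since $\sum_{|a|=t}x(a)=1$,
$$\mathbb E\big[x(a_t)\,\mathbf 1\{a_{t-p},\dots,a_{t-1}\text{ are blind}\}\big]\le K^{-p}.$$
By Markov's inequality, the event
$$x(a_t)>K^{-p/2}\quad\text{and}\quad a_{t-p},\dots,a_{t-1}\text{ are blind}\tag{12}$$
has probability at most $K^{-1/2}$.

Consider (12) for every call of every node $v$, with $p=s_v$ and $s_v\le t<T$. Consider it also for the output, with $p=s$ and $t=T$. The union of these events has probability at most the bound in the lemma. Assume from now on that none occurs.

*Step 2: the speed of discovery.* We claim that
$$\text{if node $v$ sees $a_t$ in round $k$, then}\quad k\ge\ell(t-s_v).\tag{13}$$
We use induction on $t$. The claim is trivial for $t<s_v$. Otherwise, since (12) fails, some $a_j$ with $t-s_v\le j<t$ is not blind for this call. Then a node $i\in B_v$ saw $a_j$ in a round $k'\le k-\rho(i,v)$. By induction and the definition of $B_v$,
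$$k\ge k'+\rho(i,v)\ge\ell(j-s_i)+\ell s_i=\ell j\ge\ell(t-s_v).$$
This proves (13).

If $\hat x(a_T)>K^{-s/2}$, the same argument applied to the output gives $N\ge\ell(T-s)$, contrary to the assumption. ∎

## 5. Lower bounds on the number of communication rounds

All hard problems in this section are convex minimization problems. We use that a method which fails with probability more than $1/3$ on a random problem does so on some fixed problem.

Section 4 will give the term $\kappa\bar\rho$. When $r$ is much larger than $\kappa\bar\rho$, its size comes from a few very remote nodes. For that case a Euclidean chain is enough.

**Lemma 5.** *Let two sets of at least $\gamma m$ nodes each lie at distance at least $\ell>0$ from each other. Let $\kappa\ge2$, $\alpha=\min\{1,\gamma\kappa/4\}$ and $T\ge1$. For every $q$ there is a random Euclidean problem in the smooth class on which every method with $N<\ell(T-1)$ rounds satisfies, with probability at least $1/2$,*
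$$V(x_*,\hat x)\ge(\alpha/12)^{2T}\,V(x_*,x_0)>0 .$$

*Proof.* By scaling, take $\mu=1$. Let $Q$ be the product of $T$ copies of $\{z\in\mathbb R^b_+:\sum_jz_j\le1\}$, with $d=\frac12\|x\|_2^2$ and $x_0=0$. Choose a uniformly random coordinate $j_t$ in each copy $t$, independently, and denote its value by $y_t$. Put $y_0=1$, $\theta=\frac12(\alpha/6)^T$ and
$$F(x)=d(x)+\frac\alpha2\sum_{t=1}^T(y_{t-1}-y_t-\theta)_+^2 .$$
Every node holds $d$. The nodes of the first set also hold the odd terms of the sum, and those of the second set the even terms, multiplied by $m$ divided by the size of the set. The average is $F$. Every local function is $1$-strongly convex and has smoothness constant at most $1+2\alpha/\gamma\le\kappa$.

At $x_*$ all other coordinates vanish. For each $t$, either $y_t=1$ or $\partial F/\partial y_t\ge0$. In both cases $y_t\ge\frac\alpha3(y_{t-1}-\theta)$. By induction $y_t\ge(\alpha/6)^t$, so $y_T\ge2\theta$ at $x_*$. Also $\|x_*\|_2^2\le2F(0)\le1$.

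Consider a modified run in which term $t$ is omitted from all answers in rounds $k<\ell(t-1)$. In this run, a point queried in a round $k<\ell t$ by a holder of term $t+1$ is independent of $j_t$. It therefore has $y_t>\theta$ with probability at most $1/(b\theta)$. The same holds for the output with $t=T$.

For large $b$, with probability at least $1/2$ none of these events occurs. Then the omitted terms vanish with their gradients at the queried points, so the modified run is the true run. In that case $\|\hat x-x_*\|_2\ge\theta\ge(\alpha/12)^T$. ∎

**Theorem 3.** *Let $\kappa\ge2^{10}$ and $\varepsilon\le e^{-16}$. For every connected graph and every $q$, there are $Q,d,x_0$ for which every successful method for the relatively smooth class has*
$$N\ge c\big(D+r\ln(1/\varepsilon)\big).$$

*Proof.* We prove three bounds and use the geometry that gives the largest.

*Step 1: $N\ge D/2$.* Some node is at distance at least $D/2$ from the output node. Take $Q=[-1,1]$, $d=x^2/2$ and $x_0=0$. Give that node the operator $\mu(x\mp m)$, with a random sign, and give all other nodes $\mu x$. Then $x_*=\pm1$. If $N<D/2$, the output does not depend on the sign, so (5) fails with probability at least $1/2$.

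*Step 2: $N\ge c\kappa\bar\rho\ln(1/\varepsilon)$.* Let $\rho_i=\operatorname{av}_j\rho(i,j)$. The triangle inequality gives
$$\rho_i\ge\bar\rho/2,\qquad\rho_i\le\rho(i,v)+\rho_v,\qquad\rho(i,v)\le\rho_i+\rho_v\le4\rho_i\rho_v/\bar\rho .$$
Put
$$s_i=\lceil\rho_i/\bar\rho\rceil,\qquad\ell=\bar\rho/6,\qquad\gamma=1/8 .$$
We check (10). Since $s_i\le2\rho_i/\bar\rho$, we have $\operatorname{av}_is_i\le2$. If $\rho(i,v)\ge\rho_v/2$, then $\rho(i,v)\ge\rho_i/3\ge\ell s_i$, so $i\in B_v$. Hence
$$\frac1m\sum_{i\in B_v}s_i\ge\frac1m\sum_{i:\ \rho(i,v)\ge\rho_v/2}\frac{\rho(i,v)}{4\rho_v}\ge\frac{\rho_v/2}{4\rho_v}=\frac18 .$$

Apply Section 4 with
$$\nu=\frac1{\kappa-1},\qquad S=\Big\lfloor\frac{\kappa-1}{256}\Big\rfloor,\qquad T=S\Big\lfloor\frac14\ln\frac1\varepsilon\Big\rfloor,\qquad w_t=\Big(1-\frac1S\Big)^{t-1}\quad(t\le T).$$
By Lemma 2, after multiplication by $\mu/\nu$ the operators have parameters $\mu$ and $L$. We also have
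$$\nu S\le\gamma/32,\qquad S\ge\kappa/512\ge2,\qquad w_T\ge e^{-2T/S}\ge\sqrt\varepsilon .$$

Suppose $N<\ell(T-S)$, and take $K$ sufficiently large. Lemma 3 gives $x_*(a_T)\ge1/2$. Lemma 4 with $s=S$ gives $\hat x(a_T)\le K^{-S/2}$ with probability at least $1/2$.

The divergence $V$ is the sum over $t$ of the Kullback–Leibler divergences between the distributions of prefixes of length $t$, with weights $w_t-w_{t+1}$. Keep only $t=T$ and merge all words other than $a_T$. On the event above,
$$V(x_*,\hat x)\ge w_T\Big(\frac12\ln K^{S/2}-\ln2\Big)\ge\frac{w_TS\Lambda}2 .$$
For the uniform point $x_0$,
$$V(x_*,x_0)\le\ln b\sum_t(w_t-w_{t+1})\,t=\ln b\sum_tw_t\le8S\Lambda .$$
The ratio is at least $\sqrt\varepsilon/16>\varepsilon$. Thus a successful method has
$$N\ge\ell(T-S)\ge\frac{\bar\rho}6\cdot\frac\kappa{512}\cdot\frac18\ln\frac1\varepsilon .$$
If $r\le4\kappa\bar\rho$, Steps 1 and 2 prove the theorem.

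*Step 3: the case $r>4\kappa\bar\rho$.* Let $p_j$ be the fraction of ordered pairs of nodes at distance greater than $jr$. Pairs at distance at most $r$ contribute at most $2\bar\rho/r<1/(2\kappa)$ to the average of $e^{\rho/r}-1$. By (6),
$$\sum_{j\ge1}e^{j+1}p_j\ge\frac1{2\kappa}.$$
Hence $p_j\ge e^{-2j}/(4\kappa)$ for some $j\ge1$. In particular, $jr<D$.

Take a node $o$ with $\rho_o\le\bar\rho$. At least half of the nodes are within distance $2\bar\rho\le r/4$ of $o$. A fraction at least $p_j/2$ is farther than $jr/2$ from $o$. So Lemma 5 applies with
$$\ell=jr/4,\qquad\gamma=e^{-2j}/(8\kappa),\qquad\alpha=e^{-2j}/32 .$$
Here $(\alpha/12)^2>e^{-16j}$. Taking $T=\lfloor\ln(1/\varepsilon)/(16j)\rfloor$, we obtain
$$N\ge\ell(T-1)\ge\frac r{64}\ln\frac1\varepsilon-\frac D2 ,$$
which holds trivially if $T\le1$. Together with Step 1 this proves the theorem. ∎

The bounded class requires only the usual entropy prox-function.

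**Theorem 4.** *Let $A=M^2/(\mu\varepsilon)\ge1$. For every connected graph and every $q$, there are a truncated simplex $Q$ and a multiple $d$ of the negative entropy for which every successful method for the relatively bounded class has*
$$N\ge\frac{c\,\rho_{1/2}A}{\ln^2(eD)\,\ln(mqA)}-D .$$

*Proof.* For $j=1,\dots,D$, let $2\gamma_j$ be the fraction of ordered pairs at distance at least $j$. Then
$$\sqrt{\rho_{1/2}}=\sum_j2\gamma_j\big(\sqrt j-\sqrt{j-1}\big)\le2\ln(eD)\max_j\gamma_j\sqrt j .$$
For a maximizing $j$ put $\ell=j/2$, $\gamma=\gamma_j$ and $s_i=1$. For every $v$, a pair at distance at least $j$ has a member in $B_v$. So (10) holds, and
$$\ell\gamma^2\ge\frac{\rho_{1/2}}{8\ln^2(eD)},\qquad m^{-2}\le\gamma\le1 .$$

Let $K=\lceil100m^2qA\rceil^4$ and $T=\lfloor\gamma^2A/(512\Lambda)\rfloor$. Since $\Lambda=O(\ln(mqA))$ and $2\ell\le D$, it suffices to prove $N\ge\ell(T-1)$. We may assume $T\ge2$.

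Apply Section 4 with $w_1=\dots=w_T=1$, $S=T$ and $\nu=\gamma/(32T)$. The entries of $\nabla f_i$ lie in $[0,\Lambda]$. The numbers $\nu\ln x_\omega$ lie in $[-\Lambda/2,0]$, because $\ln n\le8T\Lambda$. Pinsker's inequality gives
$$\langle g_i(x),x-y\rangle\le\Lambda\|x-y\|_1\le\Lambda\sqrt{2V(y,x)} .$$
Thus every $g_i$ is relatively $\Lambda$-bounded and relatively $\nu$-strongly monotone.

Suppose $N<\ell(T-1)$. Then $N+1\le2mA$ and $T\le A$. By Lemma 4 with $s=1$, we have $\hat x(a_T)\le1/2$ with probability at least $1/2$. In that case the point $y=(\hat x+x^\circ)/2$ has $y(a_T)\le3/4$. By convexity and Lemma 3,
$$\langle g(y),\hat x-y\rangle=\langle\nabla F(y),y-x^\circ\rangle\ge\Lambda\big(\gamma/8-6TK^{-1/4}\big)>\gamma\Lambda/16 .$$

So the method fails for the parameters $(M_0,\mu_0,\varepsilon_0)=(\Lambda,\nu,\gamma\Lambda/16)$, and
$$\frac{M_0^2}{\mu_0\varepsilon_0}=\frac{512\Lambda T}{\gamma^2}\le A .$$
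Multiplying the operators and $d$ by positive constants leaves this ratio unchanged. Choose the constants so that $\mu_0$ becomes $\mu$ and $\varepsilon_0$ becomes $\varepsilon$. Then $M_0$ becomes at most $M$. ∎

**Remark 3.** Theorem 4 is informative already for two nodes. Polynomially many local calls save at most a logarithmic factor in rounds over the mirror descent of [1]. For Euclidean minimization, local computation reduces the dependence on accuracy from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$ [7].

## 6. Conclusion

For relatively smooth, relatively strongly monotone variational inequalities, the number of communication rounds on every connected graph is $\Theta(D+r\ln(1/\varepsilon))$, with $r$ given by (6). For ill-conditioned problems this is the single-machine complexity multiplied by the mean distance between nodes. Long messages, randomization and additional local calls do not reduce it, and neither does restricting to minimization problems. For relatively bounded operators the corresponding multiplier is $\rho_{1/2}$, up to logarithmic factors.

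The bounds are dimension-free, and the hard problems have very large dimension, so faster methods in low dimension are not excluded. The upper bounds use a spanning tree of a fixed graph. Time-varying networks and the logarithmic gap in the bounded class remain open here.
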